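# Exact Gaussian Representation of Scattering Amplitudes and a Speed Limit for the Ericson Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scattering amplitudes become Gaussian when the resonance overlap $\Xi$ is large. The first correction, of order $1/\Xi$, changes sign with the channel couplings. How close to Gaussian can an amplitude be made by tuning all couplings at fixed $\Xi$? We answer this for large $\Xi$ and unitary or symplectic symmetry, in the Heidelberg approach at fixed energy and without direct reactions. The smallest possible Hellinger distance is of order $\Xi^{-3}$, the largest is of order $\Xi^{-1}$, and we find both constants. The proof rests on a representation that is exact at every $\Xi$: all amplitudes fed by one entrance channel are jointly an explicit function of independent Gaussians, at most two of which are modified. For orthogonal symmetry we obtain the joint density of these amplitudes in closed form.

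*Introduction* — Cross sections of nuclei, atoms and microwave cavities fluctuate randomly with energy [1,2]. For strongly overlapping resonances the underlying amplitudes are Gaussian [1,3]. For arbitrary overlap, supersymmetry gives the distribution of a single off-diagonal amplitude as a multiple integral [4–6]. From such an integral, Köhnes, Che, Dietz and Guhr derived the Gaussian and its first correction for broken time-reversal invariance [7]. Köhnes and Guhr then treated the other two symmetry classes [8].

The correction in Ref. [7] is proportional to $1-T_a-T_b$, where $T_a$ and $T_b$ are the transmission coefficients of the observed channels. It can thus be switched off. With arbitrarily many further channels to tune, one might hope to switch off any number of corrections. This possibility does not seem to have been examined. We show that exactly two orders can be removed.

*Scattering process* — For $M\ge2$ channels coupled by orthogonal vectors $W_c$ to an $N\times N$ Hamiltonian $H$,

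$$S_{ab}=\delta_{ab}-2\pi i\,W_a^\dagger\Big(E-H+i\pi\sum_cW_cW_c^\dagger\Big)^{-1}W_b .\tag{1}$$

The cross sections are $\sigma_{ab}=|S_{ab}|^2$. Throughout, $a$ and $b$ belong to different channels.

*Heidelberg approach* — We draw $H$ from the GOE, GUE or GSE ($\beta=1,2,4$) and let $N\to\infty$ at fixed $M$ and fixed $E$ inside the spectrum. For $\beta=4$ every channel has two equally coupled spin states, and $S_{ab}$ denotes one complex spin component. The average of $S$ is diagonal. We choose the channel phases so that $\langle S_{cc}\rangle=r_c=\sqrt{1-T_c}$, with $0<T_c\le1$.

*Ericson regime and distance to the Gaussian* — The overlap is measured by the Weisskopf parameter

$$\Xi=\frac1{2\pi}\sum_{c=1}^MT_c .\tag{2}$$

Let $f$ be the density of $X=\sigma_{ab}/\langle\sigma_{ab}\rangle$. We use the Hellinger distance to the exponential law, normalized as

$$\mathcal D=2\Big(\int_0^\infty\big(\sqrt{f(y)}-e^{-y/2}\big)^2dy\Big)^{1/2}.\tag{3}$$

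For $\beta=2,4$ the law of $S_{ab}$ is rotation invariant, so $\mathcal D$ is also its distance to the circular Gaussian of equal variance. Our first goal is the following statement.

**Result 1.** *Let $\beta=2$ or $4$. Take the infimum and supremum over all $M$ and all $T_c$ satisfying Eq. (2). As $\Xi\to\infty$,*

$$\inf\mathcal D=\frac{2+o(1)}{(\pi\beta\Xi)^3},\qquad \sup\mathcal D=\frac{3+o(1)}{\pi\beta\Xi}.\tag{4}$$

*Under the restriction $T_a=T_b$, the infimum is $(\frac67+o(1))/(\pi\beta\Xi)^2$. Moreover, $\mathcal D=o(\Xi^{-2})$ is possible only if $\max(T_a,T_b)\to1$, $\min(T_a,T_b)\to0$ and $\sum T_c^2/\sum T_c\to0$.*

Our second goal, which provides the tool for the first, is the exact joint law of a whole column of $S$.

*Poisson kernel and starting point* — We use the established result [9], reviewed in Ref. [10], that in the above limit $S$ has the density

$$\frac{\det(1-r^2)^{p/2}}{|\det(1-rS)|^{p}},\qquad p=M+1,\ 2M,\ 2M-1\quad(\beta=1,2,4),\tag{5}$$

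with respect to Dyson's circular ensemble. Here $r=\langle S\rangle$, and determinants are those of complex matrices. Equivalently, with $t=\sqrt{1-r^2}$ and $U$ drawn from the circular ensemble,

$$S=r+tU(1+rU)^{-1}t .\tag{6}$$

All our results are statements about this law.

Its column distribution is classical when all $T_c=1$ [11]. For one non-ideal lead, the reflection eigenvalues were obtained in Ref. [12] using hypergeometric functions of matrix argument, which we also employ. The closest joint laws we know concern the wave function at several interior points, which act as infinitely weak probes [13,14]. Here all couplings are arbitrary.

Fix the entrance state $e_b$. The transformation (6) adds one barrier to each channel, and the barriers can be added one at a time. Let $x$ be the column $Se_b$ of the system with $T_b$ replaced by $1$. Adding the last barrier gives

$$S_{bb}=\frac{r_b+x_b}{1+r_bx_b},\qquad S_{jb}=\frac{\sqrt{T_b}\,x_j}{1+r_bx_b}\quad(j\ne b).\tag{7}$$

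For $\beta=4$ the spin-flip amplitude in the entrance channel vanishes identically, and we omit it. Thus $j$ runs over $M'$ components, with $M'=M$ for $\beta=1,2$ and $M'=2M-1$ for $\beta=4$. Put $\gamma_b=1$, $\gamma_j=T_j$ for $j\neq b$, and

$$\tau=\sum_j\gamma_j,\qquad F(v)=\prod_{c=1}^M(1-\gamma_cv),\qquad \omega_j(v)=\frac{\gamma_jF(v)}{1-\gamma_jv}.\tag{8}$$

The product counts each channel once. For $\beta=2,4$ we have $|\tau-\pi\beta\Xi|\le1$. Finally, for $\beta=1,2,4$ respectively, let $k=1,1,2$ and define on $[0,1]^k$ the measures

$$d\rho=v(1-v)\,dv,\qquad d\rho=dv,\qquad d\rho=\frac{|v_1-v_2|\,dv_1dv_2}{\sqrt{v_1(1-v_1)v_2(1-v_2)}}.\tag{9}$$

*Derivation of the Gaussians* — Fixing a column of $S$ leaves a smaller circular ensemble whose exponent in Eq. (5) is $p-2$. For this reason the remaining average is elementary. It is carried out in *Appendix A* and yields the following representation.

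**Result 2.** *Let $\beta=2$ or $4$, with arbitrary $M\ge2$ and $T_c$. Let $\xi\in\mathbb C^{M'}$ have the probability density $\pi^{-M'}e^{-|\xi|^2}Q(\xi)$, where*

$$Q(\xi)\propto\int d\rho\,\prod_{i=1}^k\sum_j\omega_j(v_i)|\xi_j|^2 .\tag{10}$$

*Then, in distribution and jointly for all $j$,*

$$S_{jb}=r_b\delta_{jb}+\frac{\sqrt{T_jT_b}\;\xi_j}{\sqrt\Sigma+r_b\xi_b},\qquad \Sigma=\sum_j\gamma_j|\xi_j|^2 .\tag{11}$$

Since $Q$ has positive coefficients, $\xi$ is generated in two steps. First draw $k$ *marks* $J=(j_1,\dots,j_k)$ with probabilities

$$w_j=\int_0^1\omega_j\,dv\quad(\beta=2),\qquad w_{jj'}\propto(1+\delta_{jj'})\int d\rho\;\omega_j(v_1)\omega_{j'}(v_2)\quad(\beta=4).\tag{12}$$

Then draw the $\xi_j$ independently, with uniform phases and with $|\xi_j|^2$ Gamma distributed of shape $1+l_j$, where $l_j$ is the number of marks on $j$. Every unmarked $\xi_j$ is a standard complex Gaussian. Ericson's Gaussians are therefore present even for isolated resonances. Only the marks and the common denominator hide them.

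For $\beta=2$ the mark follows a simple rule. Declare each channel open independently with probability $\gamma_c$, and pick one of the open channels uniformly. This reproduces $w_j$, because $\int_0^1(1-v)^ndv=1/(n+1)$.

We will need the bound

$$w_J\le C\prod_{j\in J}\frac{\gamma_j}{\tau}\tag{13}$$

with an absolute constant $C$. To see it, note that $\rho([0,s]^k)$ is bounded above and below by constant multiples of $s^k$. Since $\omega_j(v)\le\gamma_je^{1-\tau v/2}$, the integrals in Eq. (12) obey Eq. (13). Since $\omega_j(v)\ge\gamma_j/2$ for $v\le1/(2\tau)$, their sum is bounded below by a positive constant.

*All exit channels at once* — Let $\hat S$ be the vector $(S_{jb})_{j\ne b}$ normalized to unit length. It contains all inelastic branching ratios and phases. Let $\hat g$ be the normalized vector $(\sqrt{T_j}\,g_j)_{j\ne b}$, with independent standard complex Gaussians $g_j$.

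**Result 3.** *For $\beta=2,4$, the total variation distance between the laws of $\hat S$ and $\hat g$ is at most $C/\sqrt\tau$, with $C$ independent of $M$ and the $T_c$. For $\beta=2$ it is at most $\frac12(\sum_{c\ne b}T_c)^{-1/2}$.*

Indeed, the phase of the denominator in Eq. (11) can be absorbed in the phases of the $\xi_j$, $j\ne b$. The distance is therefore at most $\frac12\langle|Q(g)-1|\rangle\le\frac12\sqrt{\operatorname{var}Q(g)}$. For $\beta=2$, the variance is $\sum w_j^2\le\max w_j\le1/(\tau-1)$. For $\beta=4$, two monomials of $Q$ are independent unless they share an index. Such pairs have total weight $O(1/\tau)$ by Eq. (13).

*Orthogonal symmetry* — For $\beta=1$ the same reduction works, but the outcome differs. With primed sums running over $c\ne b$, define

$$A=\sum_j\frac{|x_j|^2}{\gamma_j},\qquad B=x_b-{\sum_c}'\frac{r_cx_c^2}{T_c},\qquad \Pi=\prod_{c=1}^M\gamma_c,\tag{14}$$

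$$\alpha(v)={\sum_c}'\frac{|x_c|^2+r_c\bar x_bx_c^2}{1-T_cv},\qquad \chi(v)={\sum_c}'\frac{r_cx_c^2+r_c^2x_b|x_c|^2}{1-T_cv}.\tag{15}$$

**Result 4.** *For $\beta=1$ the column is given by Eq. (7), where $x$ has the density*

$$\frac{M(M+1)}{2\Pi\,(A^2-|B|^2)^{(M+3)/2}}\int_0^1dv\;vF(v)\Big[(1-v)|\alpha(v)|^2+v|\chi(v)|^2\Big]\tag{16}$$

*with respect to the uniform distribution on the unit sphere. The integrand is a polynomial in $v$. If $T_c=T$ is fixed for all $c\ne b$ and $M\to\infty$, then $\frac M2|\sum_c\hat S_c^2|^2$ becomes exponentially distributed with mean $2/T-1$.*

The proof is in *Appendix B*. For $\hat g$ the corresponding mean is $1$. Hence Result 3 fails for $\beta=1$ at every fixed $T<1$. This is a scattering analogue of the correlations caused by fluctuating phase rigidity in open billiards [14].

*Relation to the cross-section distribution* — From now on $\beta=2,4$. Define

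$$P(u)=\prod_j(1+\gamma_ju),\qquad \psi(u)=\frac{u(1+u)}{(1+T_au)(1+T_bu)},\qquad \zeta(u)=\frac{r_b^2u}{1+T_bu}.$$

With $(n)_i=n(n+1)\cdots(n+i-1)$, the average over the phase of $\xi_b$ gives

$$\big\langle|\sqrt\Sigma+r_b\xi_b|^{-2n}\big\rangle=\sum_{i\ge0}\frac{(n)_i^2}{i!^2}\,\frac{(r_b^2|\xi_b|^2)^i}{\Sigma^{n+i}}.$$

As in the calculation of width fluctuation corrections [15], we insert $\Sigma^{-q}=\int_0^\infty u^{q-1}e^{-u\Sigma}du/(q-1)!$. At fixed marks the average factorizes, with

$$\big\langle|\xi_j|^{2q}e^{-u\gamma_j|\xi_j|^2}\big\rangle=q!\binom{q+l_j}{l_j}(1+\gamma_ju)^{-1-l_j-q}.$$

After writing $\binom{i+l_b}{l_b}=\sum_q\binom{l_b}q\binom iq$, the sum over $i$ is a binomial series in $r_b^2u/(1+u)$. All terms are positive, and for $n\ge1$ we find

$$\langle\sigma_{ab}^n\rangle=n\int_0^\infty\frac{du}u\,\frac{(T_aT_b\psi)^n}{P}\,h(n,u),\tag{17}$$

$$h(n,u)=\sum_J\frac{w_J\binom{n+l_a}{l_a}}{\prod_{j\in J}(1+\gamma_ju)}\sum_{q=0}^{l_b}\binom{l_b}q\frac{(n)_q}{q!}\zeta^q=:\sum_{i=0}^kn^ih_i(u).\tag{18}$$

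The variable $s=T_aT_b\psi(u)$ increases from $0$ to $1$. The functions $G_i(s)=\psi h_i/(u\psi'P)$ are analytic on $[0,1]$ and vanish at $s=1$ to order at least $M'+k-1$. Integration by parts thus turns each factor $n^i$ into $(-s\partial_s)^i$. Moments determine a law on $[0,1]$, so

$$\operatorname{Prob}(\sigma_{ab}>s)=\sum_{i=0}^k(-s\partial_s)^iG_i(s).\tag{19}$$

The cross-section distribution studied in Refs. [4–6] is thus an explicit algebraic function for $\beta=2,4$.

*Higher order corrections and the speed limit* — Let $m_i=\tau^{-1}\sum_j\gamma_j^{i+1}$ and

$$\varepsilon=1-T_a-T_b+\frac{m_1}2,\qquad \theta=(1-T_a)(1-T_b)+\frac{m_2}3-\frac{m_1^2}4,\qquad \delta=T_a+(1-T_b)+m_1 .\tag{20}$$

Deviations from the exponential law are measured by $c_n=\langle L_n(X)\rangle$, where $L_n$ are the Laguerre polynomials. In *Appendix C* we prove, uniformly in $M$ and all $T_c$, that

$$\begin{aligned}c_2&=\frac{2\varepsilon}\tau+O(\delta\tau^{-2}),& c_3&=\frac{6(\theta-3\varepsilon^2)}{\tau^2}+O(\delta\tau^{-3}),\\ c_4&=\frac{12\varepsilon^2}{\tau^2}+O(\delta\tau^{-3}),& c_n&=O(\delta\tau^{-3})\quad\text{for each }n\ge5.\end{aligned}\tag{21}$$

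We also prove there that, for an absolute integer $n_0$,

$$\mathcal D=\big(1+O(\tau^{-1})\big)\Big(\sum_{n=2}^{n_0}c_n^2\Big)^{1/2}+O(\tau^{-4}).\tag{22}$$

The obstruction to unlimited tuning is that $\theta$ is positive. The Cauchy–Schwarz inequality gives $m_2\ge m_1^2$. Applied without the component $\gamma_b=1$, it gives $m_2-1/\tau\ge(m_1-1/\tau)^2$. Hence

$$\theta\ge(1-T_a)(1-T_b)+\frac{m_1^2}{12},\qquad \theta\ge\frac1{3\tau}-\frac1{\tau^2},\tag{23}$$

where the second bound follows by minimizing over $m_1$. Result 1 now follows in four steps.

(i) *Supremum.* Equations (21) and (22) give $\mathcal D=2|\varepsilon|/\tau+O(\tau^{-2})$, and $-1\le\varepsilon\le3/2$. The value $3/2$ is approached if $T_a,T_b\to0$ and all other channels are perfect, except one that adjusts $\Xi$.

(ii) *Lower bound.* Consider any sequence of systems with $\mathcal D=o(\tau^{-2})$. The law (5) is invariant under $S\to S^\dagger$, so we may assume $T_a\le T_b$. From $c_2$ we obtain $\varepsilon=O(1/\tau)$, and from $c_3$ then $\theta\to0$. The first bound in Eq. (23) forces $T_b\to1$ and $m_1\to0$. Since $\varepsilon\to0$, also $T_a\to0$. This proves the necessary conditions in Result 1, and it shows that $\delta\to0$. The second bound in Eq. (23) now gives

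$$c_3=6\theta/\tau^2+o(\tau^{-3})\ge(2-o(1))/\tau^3 .$$

(iii) *Attainment.* Take $T_b=1$ and $T_a=\kappa/\tau$ with $\frac14\le\kappa\le1$. Fill up $\Xi$ with a number of equal channels, independent of $\kappa$ and so large that each has transmission at most $\tau^{-2}$. Then $m_1$ and $m_2$ equal $1/\tau+O(\tau^{-2})$, and $\delta=O(1/\tau)$. Thus $c_2=(1-2\kappa)/\tau^2+O(\tau^{-3})$. By continuity, $c_2$ vanishes exactly at some $\kappa=\frac12+O(1/\tau)$. There $c_3=2/\tau^3+O(\tau^{-4})$, and each higher $c_n$ is $O(\tau^{-4})$.

(iv) *Equal couplings.* Let $T_a=T_b=T$. If $\mathcal D=O(\tau^{-2})$, then $\varepsilon=O(1/\tau)$, that is, $m_1=2(2T-1)+O(1/\tau)$. Up to $O(1/\tau)$, Eq. (23) gives

$$\theta\ge(1-T)^2+\tfrac13(2T-1)^2=\tfrac17+\tfrac73\big(T-\tfrac57\big)^2 .$$

Hence $c_3\ge(\frac67-o(1))/\tau^2$. For equality, take $M=\lfloor7\pi\Xi/3\rfloor$ and make the other channels equal, so that their transmission tends to $6/7$. Then $c_2$ vanishes at some $T=5/7+O(1/\tau)$, and there $\theta\to1/7$. This completes the proof of Result 1.

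*Comparison with earlier results and experimental parameters* — For $m_1\to0$, the coefficient $c_2$ reduces to $2(1-T_a-T_b)/\tau$, in agreement with the weak-channel approximation of Ref. [7]. The microwave network in the first paper of Ref. [7] was modeled with $T_a=T_b=0.88$ and fifty channels of transmission $0.12$. For these values $\varepsilon\approx-0.60$, so that system is far from optimal. Step (iii) identifies the asymptotically best arrangement for $\beta=2$: uniform absorption, one perfectly matched antenna, and one weak antenna with $T_a\approx1/(4\pi\Xi)$.

Result 2 also gives an exact prediction for three antennas $a,b,c$ and $\beta=2$. At every $\Xi$, the ratio $z=(\sigma_{ab}/T_a)/(\sigma_{ab}/T_a+\sigma_{cb}/T_c)$ has the linear density $1+(w_a-w_c)(2z-1)$ on $[0,1]$. We have not tested these predictions against data.

*Conclusion* — For unitary and symplectic symmetry, a column of the scattering matrix is built from independent Gaussians at every degree of overlap, apart from one or two marks. Tuning the couplings accelerates the Ericson transition from $\Xi^{-1}$ to $\Xi^{-3}$ and no further. With two equal antennas the limit is $\Xi^{-2}$. For orthogonal symmetry we determined the joint law of the column, but the corresponding speed limit remains open.

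## Endmatter

*Appendix A: Explicit derivation of the Gaussian representation* — Let $U$ be an $n\times n$ matrix from the circular ensemble, realized as symmetric, general or antisymmetric unitary matrices for $\beta=1,2,4$. Its Poisson exponent is $p'=n+1,\,2n,\,n-1$. Put $\nu=kp'/2$. Let $Z$ be a strict contraction with the same symmetry, and let $R=(R_1,\dots,R_{n/k})$ be the eigenvalues of $Z^\dagger Z$, with degenerate pairs counted once for $\beta=4$.

We use three known identities for the hypergeometric function with Jack parameter $2/\beta$. They are the Faraut–Korányi formula [16], the Pfaff transformation [17], and Kaneko's integral [18] for the Selberg weight (9):

$$\big\langle|\det(1-ZU)|^{-2\lambda/k}\big\rangle={}_2F_1(\lambda,\lambda;\nu;R),$$

$${}_2F_1(\lambda,\lambda;\nu;R)=\prod_l(1-R_l)^{-\lambda}\;{}_2F_1\Big(\nu-\lambda,\lambda;\nu;\frac{-R}{1-R}\Big),$$

$${}_2F_1(-k,\nu+k;\nu;z)\propto\int d\rho\prod_{i=1}^k\prod_l(v_i-z_l).$$

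Setting $\lambda=\nu+k$ and substituting $v_i\to1-v_i$ gives

$$\big\langle|\det(1-ZU)|^{-p'-2}\big\rangle\propto\frac{\int d\rho\prod_{i=1}^k\Omega(v_i)}{\prod_l(1-R_l)^{\nu+2k}},\qquad \Omega(v)=\prod_l\big(1-v(1-R_l)\big).\tag{A1}$$

The constant is fixed by $Z=0$. We also use Cramer's rule in the form

$$\det(V^\dagger KV)=\det K\;\,x^\dagger K^{-1}x,\tag{A2}$$

where $x$ is a unit vector and $V$ is an isometry onto $x^\perp$.

In this appendix and the next, $r_b=0$, $\gamma=1-r^2$ and $\Phi=1-v\gamma$. We condition the circular ensemble on its column $x$ and average the density (5).

For $\beta=2$, the column is uniform on the sphere. Given $x$, we have $S=xe_b^\dagger+VUV'^\dagger$, with isometries $V,V'$ onto $x^\perp,e_b^\perp$ and circular $U$ of size $M-1$. Since $e_b^\dagger r=0$,

$$\det(1-rS)=\det(1-ZU),\qquad Z=V'^\dagger rV,\qquad 1-Z^\dagger Z=V^\dagger\gamma V>0 .$$

Equation (A2) yields

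$$\Omega(v)=F(v)\,x^\dagger\Phi^{-1}x .\tag{A3}$$

For $\beta=4$, let $\mathcal J$ be the symplectic unit. Then $\tilde S=S\mathcal J$ and $\tilde r=r\mathcal J$ are antisymmetric, and $\det(1-rS)=\det(1-\tilde r^\dagger\tilde S)$. The column is $x=\tilde Se'$ with $e'=\mathcal J^{-1}e_b$. The circular ensemble is invariant under $\tilde S\to O\tilde SO^T$ for unitary $O$. Taking $O$ that fix $e'$ shows that $x$ is uniform on the unit sphere of $e'^\perp$. Taking $O$ that also fix $x$ shows that

$$\tilde S=xe'^T-e'x^T+VUV^T,$$

with $V$ an isometry onto $\{x,e'\}^\perp$ and circular $U$ of size $2M-2$. Since $\tilde re'=0$, the determinant is again $\det(1-ZU)$, now with

$$Z=V^T\tilde r^\dagger V,\qquad 1-Z^\dagger Z=V^\dagger(\gamma+\eta\eta^\dagger)V>0,\qquad \eta=\tilde r\bar x .$$

Apply Eq. (A2) on $e'^\perp$ to $K=\Phi-v\eta\eta^\dagger$. On this space $\det\Phi=F^2/(1-v)$. Antisymmetry gives $\eta^\dagger\Phi^{-1}x=0$, and $|x|=1$ gives $1-v\eta^\dagger\Phi^{-1}\eta=(1-v)x^\dagger\Phi^{-1}x$. Hence $\Omega^2=F^2(x^\dagger\Phi^{-1}x)^2$, and Eq. (A3) holds again.

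In both cases $p=p'+2$ and $\nu+2k=M'+k$. The leading coefficient of Eq. (A3) gives $\prod_l(1-R_l)=\Pi A$, with $A$ and $\Pi$ as in Eq. (14). By Eq. (A1), the density of $x$ is proportional to $A^{-M'-k}Q(\gamma^{-1/2}x)$.

Now let $\xi$ be as in Result 2, and write $\gamma^{1/2}\xi=sx$ with $s>0$ and $|x|=1$. This $x$ has a density proportional to

$$Q(\gamma^{-1/2}x)\int_0^\infty s^{2M'+2k-1}e^{-s^2A}ds\;\propto\;A^{-M'-k}Q(\gamma^{-1/2}x).$$

The two densities agree. Inserting $x_j=\sqrt{\gamma_j}\,\xi_j/\sqrt\Sigma$ in Eq. (7) proves Result 2.

*Appendix B: The orthogonal case* — Put $q=1-|x_b|^2$ and $\hat x=(x_c)_{c\ne b}/\sqrt q$. In the circular ensemble, $q$ has density $\frac{M-1}2q^{(M-3)/2}$ [10,11], while $\hat x$ and the phase of $x_b$ are uniform and independent. So $x$ has density $\frac12q^{-(M-1)/2}$ on the sphere.

Only the block $S'$ without channel $b$ enters Eq. (5), and all matrices below act on that block. From $S\bar x=e_b$ and invariance under $S\to OSO^T$,

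$$S'=-\bar x_b\hat x\hat x^T+VUV^T,$$

with $V$ an isometry onto $\hat x^\perp$ and circular $U$ of size $M-2$. Again $p=p'+2$. Set

$$\eta=r\bar{\hat x},\qquad K_0=1+\bar x_b\hat x\eta^\dagger,\qquad \Delta=\det K_0,\qquad L=K_0^{-1}V .$$

Then $\det(1-rS')=\Delta\det(1-ZU)$ with the symmetric matrix $Z=V^TrL$. From $V^\dagger L=1$ and $\hat x^\dagger L=-\bar x_b\eta^\dagger L$ we get

$$1=L^\dagger(1-|x_b|^2\eta\eta^\dagger)L,\qquad Z^\dagger Z=L^\dagger(r^2-\eta\eta^\dagger)L .$$

Thus $Z$ is a strict contraction, and $\Omega(v)=\det[L^\dagger(\Phi-\kappa\eta\eta^\dagger)L]$ with $\kappa=v+(1-v)|x_b|^2$.

Write $a_1=\hat x^\dagger\Phi^{-1}\hat x$, $a_2=\eta^\dagger\Phi^{-1}\hat x$ and $a_3=\eta^\dagger\Phi^{-1}\eta$. These satisfy $(1-v)a_1+va_3=1$. Equation (A2), together with $K_0^\dagger\hat x=\hat x+x_b\eta$, gives

$$\begin{aligned}\frac{|\Delta|^2\Omega}{\det\Phi}&=a_1+|x_b|^2a_3+2\operatorname{Re}(\bar x_ba_2)-\kappa(a_1a_3-|a_2|^2)\\&=(1-v)|a_1+\bar x_ba_2|^2+v|a_2+x_ba_3|^2\\&=q^{-2}\big[(1-v)|\alpha|^2+v|\chi|^2\big].\end{aligned}$$

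Here $\det\Phi=F/(1-v)$. As $v\to\infty$, we have $-v\alpha\to A-\bar x_bB$ and $-v\chi\to x_bA-B$. Comparing leading coefficients,

$$|\Delta|^2\det(1-Z^\dagger Z)=\Pi\,(A^2-|B|^2)/q .$$

By Eq. (A1), the density of $x$ is

$$\tfrac12q^{-(M-1)/2}\,\frac{\Pi^{(M+1)/2}}{|\Delta|^{M+1}}\,\frac{M(M+1)\int_0^1v(1-v)\Omega\,dv}{\det(1-Z^\dagger Z)^{(M+3)/2}}.$$

The powers of $q$ and $|\Delta|$ cancel, leaving Eq. (16).

Now let $T_c=T$ for all $c\neq b$. Take as reference law $x=\gamma^{1/2}g/|\gamma^{1/2}g|$ with standard Gaussian $g$. Its density is $\Pi^{-1}A^{-M}$. Under this law, the central limit theorem shows that $\sqrt{M/2}\sum_c\hat x_c^2$ tends to a standard complex Gaussian $g'$ independent of $g_b$. Jointly with this,

$$A\to1/T,\qquad \sqrt M\,B/A\to\sqrt T\,g_b-\sqrt{2(1-T)}\,g',$$

and $M^2$ times the integral in Eq. (16) tends to $T^{-2}$. The ratio of Eq. (16) to the reference density therefore converges in distribution to

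$$\frac T2\exp\Big(\frac12\big|\sqrt T\,g_b-\sqrt{2(1-T)}\,g'\big|^2\Big).$$

The ratios are nonnegative with mean one, and so is this limit. They are thus uniformly integrable, and reweighting commutes with the limit. Integrating out $g_b$ leaves for $g'$ a density proportional to $\exp(-T|g'|^2/(2-T))$. By Eq. (7), $\hat S$ and $\hat x$ differ only by a phase. This proves Result 4.

*Appendix C: Uniform asymptotics* — Constants below may depend on $n$, but not on $M$ or the $T_c$. Note that $1/\tau\le\delta\le3$. Put $Y=\tau\sigma_{ab}/(T_aT_b)$ and $\mu_n=\langle Y^n\rangle/n!$.

On the complex disc $|u|\le1/2$,

$$\psi=u+O(\delta u^2),\qquad \tau^{-1}\ln P=u+O(\delta u^2),\qquad h_0=1+O(\delta u),\qquad h_i=O(\delta\tau^{-i})\quad(i\ge1).$$

The last two estimates follow from Eqs. (13) and (18). The mean of $\sum_{j\in J}\gamma_j$ is $O(m_1)$. Each power of $n$ needs either a mark on $a$, which costs a factor $T_a/\tau$, or a mark on $b$ together with a factor $\zeta$, which costs $(1-T_b)/\tau$.

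Hence $z=\psi(u)$ is invertible on a fixed disc. With $s_0=T_a+T_b-1$,

$$u=z+s_0z^2+\big(s_0^2+(1-T_a)(1-T_b)\big)z^3+\dots$$

Inserting this in $\tau^{-1}\ln P=u-m_1u^2/2+m_2u^3/3-\dots$ and using Cauchy's estimate gives

$$\tau^{-1}\ln P=z-\varepsilon z^2+(\varepsilon^2+\theta)z^3+O(\delta z^4).$$

Likewise $\psi\,h(n,u)/(u\psi')=\mathcal A(n/\tau,z)$, where $\mathcal A$ is analytic on a fixed bidisc, equals $1+O(\delta)$ there, and satisfies $\mathcal A(0,0)=1$.

Substitute $y=\tau z$ in Eq. (17). For $u\ge0$ we have $P\ge(1+u)^\tau$, $\psi\le u(1+u)$ and $h(n,u)=O((1+u)^2)$. The range $y>\tau^{1/4}$ thus contributes less than any power of $1/\tau$. Up to this error,

$$\mu_n=\int_0^{\tau^{1/4}}\frac{y^{n-1}e^{-y}}{(n-1)!}\,\mathcal A\Big(\frac n\tau,\frac y\tau\Big)\exp\Big[\frac{\varepsilon y^2}\tau-\frac{(\varepsilon^2+\theta)y^3}{\tau^2}+O\Big(\frac{\delta y^4}{\tau^3}\Big)\Big]dy .$$

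Let $(b_1n+b_2y)/\tau$ be the linear part of $\mathcal A$. Integration replaces $y^i$ by $(n)_i$, so $\mu_n=1+\alpha_1/\tau+\alpha_2/\tau^2+O(\delta\tau^{-3})$, where

$$\alpha_1=\varepsilon(n)_2+(b_1+b_2)n,$$

$$\alpha_2=\tfrac12\varepsilon^2(n)_4-(\varepsilon^2+\theta)(n)_3+\varepsilon\big(b_1n(n)_2+b_2(n)_3\big)+b_3n^2+b_4n .$$

All $b_i$ are $O(\delta)$ and independent of $n$. In $\alpha_2-\alpha_1^2/2$ the quartic term cancels, and the cubic coefficient is $\varepsilon^2-\theta$. Dividing $\mu_n$ by $\mu_1^n$ therefore gives

$$\ln\frac{\langle X^n\rangle}{n!}=\lambda\,n(n-1)+\frac{\varepsilon^2-\theta}{\tau^2}\,n(n-1)(n-2)+O(\delta\tau^{-3}),$$

with $\lambda=\varepsilon/\tau+O(\delta\tau^{-2})$ independent of $n$. Exponentiating and using $c_n=\sum_i(-1)^i\binom ni\langle X^i\rangle/i!$ yields Eq. (21).

To prove Eq. (22), write the functions in Eq. (19) for $y\le\tau^{1/4}$ as

$$G_i=e^{-y}\,\mathcal A_i(y/\tau)\exp\big[y^2\,\mathcal B(y/\tau)/\tau\big].$$

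By the estimates above, $\mathcal A_i$ and $\mathcal B$ are analytic and uniformly bounded on a fixed disc, with $\mathcal A_0(0)=1$ and $\mathcal A_i=O(1/\tau)$ for $i\ge1$. Differentiate Eq. (19), rescale by $\mu_1=1+O(1/\tau)$, and apply Taylor's formula up to a remainder of order $\tau^{-8}$. This produces a polynomial $\mathcal Q$ of absolutely bounded degree $n_0$, with coefficients $O(1/\tau)$, such that for each fixed $j$

$$\int_0^\infty(1+y)^j\,\big|f-e^{-y}(1+\mathcal Q)\big|\,dy=O(\tau^{-8}).$$

The range beyond the cutoff is negligible by Markov's inequality, because each $\mu_n$ is bounded as $\tau\to\infty$. Orthonormality of the $L_n$ then gives $\mathcal Q=\sum_{n=2}^{n_0}c_nL_n$, up to coefficients $O(\tau^{-8})$.

Finally we use the elementary inequalities

$$\big(\sqrt{f_1}-\sqrt{f_2}\big)^2\le|f_1-f_2|,\qquad \big|2\big(\sqrt{\max(1+\mathcal Q,0)}-1\big)-\mathcal Q\big|\le\mathcal Q^2 .$$

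They give $|\mathcal D-\|\mathcal Q\||\le\|\mathcal Q^2\|+O(\tau^{-4})$ in the norm of $L^2(e^{-y}dy)$. Since the degree is bounded, $\|\mathcal Q^2\|=O(\|\mathcal Q\|/\tau)$. This proves Eq. (22).
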